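# Random-Order Fair Division with Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online allocation of indivisible goods to $n$ agents with individual values, sizes and budgets. Unassigned goods go to charity, and an agent may envy any subset of another recipient's bundle that fits her budget. In adversarial order, feasible envy-freeness up to $k$ goods (FEF$k$) cannot be approximated at all, and the known guarantees require either bounded density spread or a prediction of the whole instance. We show that in uniformly random order no assumption on the instance is needed. Knowing only the number of goods, a polynomial-time algorithm returns a $(1-\varepsilon)$-FEF$k$ allocation with probability $1-\delta$, where $k=O(\varepsilon^{-2}\log(n/(\varepsilon\delta)))$. For every fixed approximation factor, $k=\Omega(\log(n/\delta))$ is necessary. The same guarantee holds in any order if a small random sample of the goods is shown in advance. Finally, we prove that under density spread $\gamma$ the optimal randomized factor in adversarial order is $1/(1+\ln\gamma)$, for arbitrary valuations, sizes and budgets.

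## 1 Introduction

Organizations that distribute resources often have to decide on each item as it appears, and their recipients can absorb only so much. Pantries have limited shelf space, and research groups have limited staff to operate donated equipment. Recipients differ both in how much an item is worth to them and in how much of their capacity it uses.

The generalized assignment model of Barman et al. [4] describes such settings. Each agent has her own values, sizes and budget, and a *charity* collects whatever is not assigned. An allocation is *feasibly envy-free* if no agent prefers an affordable subset of another bundle, including the charity's, to her own bundle.

Cohen, Teh, Goldberg and Wooldridge [7] introduced the online version of this model. They proved that no deterministic algorithm guarantees $\alpha$-FEF$k$ for any fixed $\alpha>0$ and $k$. Their positive results therefore assume either a bound $\gamma$ on the spread of value-to-size ratios or a prediction of how often every joint value-size profile occurs. Their sharp factor $1/(1+\ln\gamma)$ also requires identical agents and vanishingly small goods. They list general sizes, randomization, other arrival models and weaker predictions as open directions.

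The underlying question is whether online allocation can be nearly envy-free on *every* instance of the model without being told the instance. We show that a random arrival order suffices, and we determine what is lost without it.

**Near-exact fairness in random order.** Our main result (Theorem 5.1) is an online algorithm that is $(1-\varepsilon)$-FEF$k$ with probability $1-\delta$, for
$$k=O\Big(\varepsilon^{-2}\log\frac{n}{\varepsilon\delta}\Big).$$
Values, sizes and budgets are arbitrary, and $k$ depends neither on them nor on the number of goods. The algorithm learns $n$ mutually dependent thresholds, yet its dependence on $n$ is only logarithmic.

**Matching limits.** For every fixed factor $\alpha>0$, every algorithm needs $k=\Omega(\log(n/\delta))$ in random order. The optimal number of removed goods is thus $\Theta_\alpha(\log(n/\delta))$ for all $\alpha\in(0,1)$. Neither the random order nor the known horizon can be dropped.

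**A sample as advice.** The guarantee survives an adversarial order and an unknown horizon if each good is shown in advance independently with probability $\varepsilon/16$.

**The frontier for heterogeneous agents.** In adversarial order with density spread at most $\gamma$, we attain the factor $(1-\varepsilon)/(1+\ln\gamma)$ with logarithmic $k$, for arbitrary valuations, sizes and budgets. No value of $k$ permits a factor above $1/(1+\ln\gamma)$ with high probability.

## 2 Related Work

**Fair division under budgets.** Offline, Barman et al. [4] prove that FEF allocations of divisible goods exist, as do allocations of indivisible goods that are FEF up to any good. Lim and Teh [15] compute FEF1 allocations in strongly polynomial time. In the *density-dominating* allocations of [4], each agent has a threshold, and the agents whose thresholds a good exceeds receive equal shares of it. Our algorithm learns an approximate allocation of this kind. Online, the closest work is [7]. Its FEF1 guarantees are deterministic, so ours do not subsume them on the classes where they apply.

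**Randomized online fair division.** The Like rule [2] gives each good to a uniformly random agent who wants it. Without budgets, Cohen, Teh and Wooldridge [8] show that Like is $(1-\varepsilon)$-EF$k$ with probability $1-\delta$ for $k=O(\varepsilon^{-1}\log(n/\delta))$, and that this rule needs logarithmic $k$. Both of our algorithms use Like among the currently interested agents, and our comparisons between two agents are analogues of their result. Budgets add the problem of deciding who should be interested.

**Online packing.** Zhou et al. [16] obtain the ratio $1+\ln\gamma$ for online knapsack with small items. In random order, near-optimal *welfare* is achieved by learning prices from a sample [9, 1] or by re-solving the offline problem at each arrival [13]. Neither method directly gives fairness. A discarded sample is envied, and re-solving mixes different solutions, whereas the set of FEF allocations is not convex [5]. Adversarial order with a sample was studied for secretary problems by Kaplan et al. [12].

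**Techniques.** Our rising thresholds resemble deferred acceptance [10] in its cutoff form [3]. Our inflated sizes follow the idea of effective bandwidth [14]. Lemma 5.2 is related to the analysis of sampling from adaptive streams [6] and to stopping sets of point processes [17].

## 3 Preliminaries

There are agents $N=[n]$ and a set $G$ of $T$ goods. Agent $i$ has additive values $v_i(g)\ge0$ and additive sizes $s_i(g)>0$. Rescaling her sizes, we take her budget to be $1$. A set $S$ is *feasible for $i$* if $s_i(S)\le1$. For any function $u$ on goods, $u(S)=\sum_{g\in S}u(g)$.

An arriving good reveals its values and sizes. It is then placed permanently in some bundle $A_i$ or in the charity's bundle $A_C$. Every $A_i$ must remain feasible for $i$ in every execution.

The *density* of a good is $\rho_i(g)=v_i(g)/s_i(g)$. An instance has *density spread at most $\gamma$* if, for each $i$, the positive densities of the goods with $s_i(g)\le1$ lie within a factor $\gamma$ of each other.

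### 3.1 Arrival Models

Algorithms may be randomized, and the instance is fixed before they run. In *adversarial order*, the arrival order is also fixed beforehand. In *random order*, it is a uniformly random permutation of $G$. The horizon is *known* if the algorithm is told $T$. Throughout,
$$\varepsilon\in(0,1),\qquad \delta\in(0,1/4],\qquad \theta:=\varepsilon/16 .$$

### 3.2 Feasible Envy

**Definition 3.1 ($\alpha$-FEF$k$ [7]).** An allocation is *$\alpha$-FEF$k$* if the following holds for every agent $i$, recipient $r\in N\cup\{C\}$ and set $S\subseteq A_r$ feasible for $i$: some $X\subseteq S$ with $|X|\le k$ satisfies $v_i(A_i)\ge\alpha\, v_i(S\setminus X)$.

The following standard observation turns comparisons of counts into comparisons of values.

**Lemma 3.2.** Let $u:G\to\mathbb R_{\ge0}$ vanish outside a set $P$, and list $P$ in nonincreasing order of $u$. Let $\beta\ge0$, let $h\ge0$ be an integer, and suppose that
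$$|A\cap Q|\ge\beta\,(|B\cap Q|-h)$$
for every initial segment $Q$ of the list. Then $u(A)\ge\beta\,u(B\setminus X)$ for some $X$ with $|X|\le h$.

*Proof.* Let $X$ be the first $h$ listed goods of $B$, or all of them if there are fewer. Then $|A\cap Q|\ge\beta|(B\setminus X)\cap Q|$ for every $Q$. Take $Q=\{g:u(g)>y\}$ and integrate over $y>0$. ∎

We also use Ville's inequality [11]: a nonnegative supermartingale starting at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

## 4 No Fixed $\alpha$-FEF$k$ Guarantee, Even with Randomization

We begin with lower bounds, which show what form a positive result must take.

**Theorem 4.1.** Fix $\gamma>1$ and $\alpha\in\big(\frac1{1+\ln\gamma},1\big]$. There is a constant $c=c(\alpha,\gamma)>0$ such that, for all $n,k\ge1$ and every randomized online algorithm:

1. on some instance in adversarial order, the output is $\alpha$-FEF$k$ with probability at most $\exp(-ne^{-c})$;
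2. on some instance in random order, the output is $\alpha$-FEF$k$ with probability at most $\exp(-ne^{-ck})$.

Both statements hold with common valuations, density spread at most $\gamma$ and a known horizon.

*Proof sketch.* Each agent receives a private copy of the ascending-density construction of [7], stopped at a random level. A copy has $O(k)$ goods in $O(1)$ levels, so a random order presents it in ascending order with probability $e^{-O(k)}$. Appendix A.1 shows that the algorithm gains nothing by correlating its failures across copies.

Every $\alpha>0$ exceeds $1/(1+\ln\gamma)$ for some $\gamma$, so randomization alone does not overcome the impossibility of [7]. Random order does not overcome it either when the horizon is hidden.

**Proposition 4.2.** Fix $\alpha,p\in(0,1]$ and $k\ge1$. For every randomized algorithm that is not told $T$, there is a one-agent instance on which, in random order, the output is $\alpha$-FEF$k$ with probability less than $p$.

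Appendix A.2 contains the proof.

## 5 Near-Exact Fairness in Random Order

It is tempting to discard the first $\theta T$ goods, compute a threshold for each agent from them, and then apply Like. This plan has two defects.

First, an agent may be due only a $1/n$ share of the goods she wants, while the charity receives a $\theta$ share. Goods must therefore be assigned while the thresholds are still being learned.

Second, each agent's load depends on all $n$ thresholds, and a union bound over all threshold vectors makes $k$ at least linear in $n$.

We address both defects by giving each good its own sampling period, inversely proportional to the number of agents who want it.

### 5.1 The Algorithm

Set
$$L:=\ln\frac{20n^3}{\theta\delta},\qquad \kappa:=\frac{L}{\theta^2}.$$

**Stamps.** The algorithm draws $T$ independent uniform numbers from $[0,1]$ and stamps the $t$-th arrival with the $t$-th smallest. In random order, the stamps $(\tau_g)_{g\in G}$ are then independent and uniform, and we treat them as arrival times. Let $t_0=1$ and $t_m=\theta/m$ for $m\in[n]$.

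**Rankings.** Agent $i$ considers only the goods in
$$G_i:=\{g: v_i(g)>0,\ \kappa s_i(g)\le 1/20\}.$$
She uses two inflated sizes,
$$\hat s_i(g):=s_i(g)\big(1+3\kappa s_i(g)\big),\qquad \bar s_i(g):=s_i(g)\big(1+6\kappa s_i(g)\big).$$
She ranks $G_i$ by decreasing $v_i/\bar s_i$. Ties are broken by independent uniform labels that the algorithm attaches to the goods. A *prefix* is an initial segment of this ranking.

**Windows.** The algorithm maintains a *quorum* $m$ and, for each agent, a prefix $H_i$ of goods that she wants. It stores $H_i$ as a cutoff, so membership can be tested on arrival. The current state determines
$$W_g:=\{i:g\in H_i\},\qquad a_g:=\frac{\theta}{\max\{m,|W_g|\}},\qquad Y:=\{g:\tau_g\le a_g\}.$$
We call $a_g$ the *window* of $g$ and $Y$ the *sample*.

> **Algorithm 1: Quorum-Threshold**
>
> 1. Set $H_i\leftarrow G_i$ for all $i$. Give every good with $\tau_g\le t_n$ to charity.
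> 2. For $m=n,n-1,\dots,1$:
>    - *Recalibration at time $t_m$.* While some agent has $\hat s_i(Y\cap H_i)>\theta(1-4\theta)$, take the least such $i$ and make a *cut*: delete from $H_i$ the lowest-ranked good of $Y\cap H_i$ and everything ranked below it. Recompute $Y$ after each cut.
>    - *Phase $m$.* For each good with $\tau_g\in(t_m,t_{m-1}]$: if $|W_g|\ge m$, draw an agent uniformly from $W_g$ and give her $g$ if it fits. In all other cases, give $g$ to charity.

Since $a_g\le t_m$, a recalibration uses only goods that have already arrived. There are at most $nT$ cuts, so the running time is polynomial.

**Theorem 5.1.** On every instance, in random order with a known horizon, Quorum-Threshold returns a feasible allocation that is $(1-\varepsilon)$-FEF$k$ with probability at least $1-\delta$, where
$$k=\lceil20\kappa\rceil+\lceil 2L/\theta\rceil=O\Big(\varepsilon^{-2}\log\frac n{\varepsilon\delta}\Big).$$

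### 5.2 Concentration under Adaptive Thresholds

Call each cut, and each setting of $m$, an *update*. Both $m$ and the sets $W_g$ only decrease, so windows only grow. An update therefore asks whether certain stamps lie in intervals that have not been examined before. This gives concentration without a union bound over the other agents' thresholds.

**Lemma 5.2 (Adaptive windows).** Fix the labels and weights $f:G\to[0,1/2]$. For each of the following inequalities, with probability at least $1-e^{-L}$ it holds after every update:
$$\sum_{g\notin Y}a_gf_g\le\sum_{g\in Y}(f_g+f_g^2)+L,\tag{1}$$
$$\sum_{g\in Y}\ln(1+f_g)\le\frac1{1-2\theta}\sum_{g\notin Y}a_gf_g+L.\tag{2}$$

*Proof sketch of Theorem 5.1.* An agent's share of a good that meets the quorum is exactly $a_g/\theta$. Thus (1) shows that she never uses her budget too quickly. If she has ever made a cut, (2) shows that she nearly fills it, as measured by $\bar s_i$.

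Now split each value into a threshold part, proportional to $\bar s_i$, and a surplus. A nearly full bundle matches the threshold part of any feasible set whose largest goods have been removed. Goods with positive surplus were wanted by the agent throughout. Another agent is therefore no more likely to receive them, and the charity receives them only if they lie in $Y$. Appendix B gives the details.

**Corollary 5.3.** Fix $\alpha\in(0,1)$. In random order with a known horizon, the least $k\ge1$ for which $\alpha$-FEF$k$ can be guaranteed with probability $1-\delta$ on all $n$-agent instances is $\Theta_\alpha(\log(n/\delta))$.

*Proof.* The upper bound is Theorem 5.1. For the lower bound, choose $\gamma$ with $\alpha(1+\ln\gamma)>1$. Theorem 4.1 forces $ne^{-ck}\le-\ln(1-\delta)\le2\delta$. ∎

### 5.3 A Sample as Advice

The prediction model of [7] describes the entire multiset of value-size profiles. A small random part of that multiset is enough for our guarantee.

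**Corollary 5.4.** Suppose the profile of each good is shown in advance independently with probability $\theta$. Then the guarantee of Theorem 5.1 is achievable in every arrival order, with an unknown horizon.

The proof is in Appendix B.3.

## 6 Heterogeneous Agents under Bounded Density Spread

We return to adversarial order, without advice and with an unknown horizon. The algorithm is told a bound $\gamma\ge1$ on the density spread. Let
$$\alpha_0:=\frac1{(1+2\theta)(1+\ln\gamma)}.$$
Call $g$ *small for $i$* if $v_i(g)>0$ and $s_i(g)\le\theta\alpha_0$. For $x\ge0$, let $u_{i,x}(g):=\max\{0,v_i(g)-xs_i(g)\}$ if $g$ is small for $i$, and $u_{i,x}(g):=0$ otherwise.

The threshold policy of [7] compares a good's density with the agent's current value. With heterogeneous agents, a rival may hold as many dense goods as she does, together with many goods just below her threshold. We therefore include her surplus in the threshold.

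> **Algorithm 2: Surplus-Threshold**
>
> For each arriving good $g$:
> 1. Let the *price* $\lambda_i$ be the largest $x\ge0$ with $v_i(A_i)\ge\alpha_0\big(x+u_{i,x}(A_i)\big)$.
> 2. Agent $i$ *requests* $g$ if $g$ is small for her and $\rho_i(g)>\lambda_i$.
> 3. Give $g$ to a uniformly random requester, or to charity if there is none.

**Theorem 6.1.** On every instance with density spread at most $\gamma$, in adversarial order, Surplus-Threshold returns a feasible allocation. With probability at least $1-\delta$, it is $\frac{1-\varepsilon}{1+\ln\gamma}$-FEF$k$ for $k=O\big(\varepsilon^{-1}\log\frac{n\gamma}{\varepsilon\delta}\big)$.

The proof is in Appendix C. Call a factor *attainable* if, for every $\delta$, it can be guaranteed with probability $1-\delta$ for some $k$ independent of the goods. By Theorems 4.1, 5.1 and 6.1, the supremum of the attainable factors is $1/(1+\ln\gamma)$ in adversarial order and $1$ in random order with a known horizon.

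## 7 Conclusion and Future Work

Random arrivals make near-exact feasible envy-freeness achievable on all generalized assignment instances, with an optimal logarithmic number of removed goods. We have not determined the optimal dependence of $k$ on $\varepsilon$. Our lower bound uses agent-specific sizes, so a smaller $k$ may be possible when sizes are common. Several budgets per agent would need a new idea, since the wanted sets would no longer be prefixes of one ranking.

## A Omitted Proofs for Section 4

### A.1 Proof of Theorem 4.1

Since $M(1-\gamma^{-1/M})\to\ln\gamma$, there are integers $M,R\ge2$, depending only on $\alpha$ and $\gamma$, with
$$\alpha(1-1/R)\big(1+M(1-\gamma^{-1/M})\big)>1.$$
Let $K=Rk$ and $d_j=\gamma^{j/M}$.

**The instance.** Agent $i$ has a *block* consisting of levels $0,\dots,M$, with $2K$ goods per level. These goods have size $1/K$ for $i$ and size $2$ for everyone else. The block has independent fair coins $(i,0),\dots,(i,M-1)$, each showing *stop* or *continue*. A level-$j$ good has common value $d_j$ if coins $(i,0),\dots,(i,j-1)$ all show *continue*, and value $0$ otherwise. The horizon is fixed, and the density spread is at most $\gamma$.

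Call a block *sorted* if its levels arrive in increasing order. Fix the arrival order, the algorithm's random choices and the coins of the unsorted blocks.

**Sorted blocks.** In a sorted block, reveal coin $(i,j)$ just after the last level-$j$ good is assigned. Every arriving value then depends only on coins already revealed. For $j\le M$, let $V_{i,j}$ be agent $i$'s value just after level $j$, and say that she is *behind at $j$* if $V_{i,j}<\alpha(K-k)d_j$.

Coin $(i,j)$ is *hostile* if it shows *stop* when she is behind at $j$, or *continue* when she is not. Given all coins revealed earlier, it is hostile with probability $1/2$. The hostility indicators of all sorted blocks are therefore independent fair bits.

Suppose that all $M$ coins of a sorted block $i$ are hostile. Let $\ell$ be its last level of positive value. We claim that $i$ is behind at $\ell$.

If $\ell<M$, this holds because coin $(i,\ell)$ shows *stop*. If $\ell=M$ and the claim fails, she is behind at no level. By summation by parts, the number of goods she holds is then
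$$\sum_{j<M}V_{i,j}\Big(\frac1{d_j}-\frac1{d_{j+1}}\Big)+\frac{V_{i,M}}{d_M}\ \ge\ \alpha(K-k)\big(1+M(1-\gamma^{-1/M})\big)>K,$$
which violates her budget.

Her value does not increase after level $\ell$. The charity holds at least $K$ goods of that level, and any $K$ of them are feasible for her. So $\alpha$-FEF$k$ fails. With $Z$ sorted blocks, the success probability is thus at most $(1-2^{-M})^Z$.

**The two orders.** In adversarial order we sort every block, so $Z=n$. In random order the blocks are sorted independently, each with the same probability $q\ge(M+1)^{-2K(M+1)}$. The success probability is then at most $(1-q2^{-M})^n$.

Both bounds follow with $c=M+2R(M+1)\ln(M+1)$. Averaging over the coins yields a fixed instance. ∎

### A.2 Proof of Proposition 4.2

Suppose the algorithm succeeds with probability at least $p$ on every one-agent instance. Take an integer $M>8/(p\alpha)$. Every good has size $1/(2k)$, and a good of level $j\in[M]$ has value $d_j=(4/\alpha)^j$.

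Draw the levels independently, with level $j$ having probability proportional to $\eta^j$, and let $T_j=\lceil\eta^{1/2-j}\rceil$. As $\eta\to0$, the expected number of level-$j$ goods among the first $T_j$ tends to infinity, while the expected number of higher-level goods tends to zero. Choose $\eta$ so that, for each $j$, with probability at least $1-p/2$ the first $T_j$ goods include at least $4k$ of level $j$ and none of a higher level.

Given their multiset, the first $T_j$ goods are in random order. Hence, with probability at least $p/2$, the preceding event holds and the allocation after $T_j$ arrivals is $\alpha$-FEF$k$. The charity then holds at least $2k$ level-$j$ goods. If the agent holds $y$ of them, fairness requires
$$yd_j+2k\cdot\frac{\alpha d_j}4\ge\alpha kd_j,$$
so $y\ge\alpha k/2$. Summing over $j$, she holds at least $Mp\alpha k/4>2k$ goods in expectation after $T_M$ arrivals. This contradicts her budget. ∎

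## B Omitted Proofs for Section 5

We condition on the labels throughout, so all rankings are fixed.

### B.1 Proof of Lemma 5.2

Before the first update, set $a_g=0$ and $Y=\varnothing$. There are at most $n+nT$ updates, and we pad the sequence to this length with updates that change nothing. Let $\mathcal F_r$ be generated by the sets $Y$ after updates $1,\dots,r$. Then $\mathcal F_r$ determines update $r+1$, and hence the new windows $a_g'\ge a_g$.

An atom of $\mathcal F_r$ confines each stamp to an interval and imposes no other condition. If $g\in Y$, the interval lies between the two consecutive windows at which $g$ entered $Y$. If $g\notin Y$, it is $(a_g,1]$. We obtain the following fact.

> **(I)** Given $\mathcal F_r$, the stamps are independent, and $\tau_g$ is uniform on $(a_g,1]$ for every $g\notin Y$.

For fixed $f:G\to[-1,3]$, define
$$\Phi(f):=\prod_{g\in Y}(1+f_g)\prod_{g\notin Y}\Big(1-\frac{f_ga_g}{1-a_g}\Big)=\prod_{g\in G}\Big(1+f_g-f_g\frac{\mathbf 1[\tau_g>a_g]}{1-a_g}\Big).$$
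All factors are nonnegative because $a_g\le1/16$. By (I),
$$\mathbb E\Big[\frac{\mathbf 1[\tau_g>a'_g]}{1-a'_g}\,\Big|\,\mathcal F_r\Big]=\frac{\mathbf 1[\tau_g>a_g]}{1-a_g},$$
and the new factors are conditionally independent. So $\Phi(f)$ is a nonnegative martingale that starts at $1$. In particular, after the last update,
$$\mathbb E\,\Phi(f)=1.\tag{3}$$
By Ville's inequality, $\ln\Phi(f)\le L$ throughout, with probability at least $1-e^{-L}$.

Now let $f$ take values in $[0,1/2]$. To obtain (1), apply this bound to $-f$ and use
$$-\ln(1-f_g)\le f_g+f_g^2,\qquad \ln\Big(1+\frac{f_ga_g}{1-a_g}\Big)\ge\frac{f_ga_g}{1-a_g+f_ga_g}\ge f_ga_g.$$
To obtain (2), apply it to $f$ and use
$$-\ln\Big(1-\frac{f_ga_g}{1-a_g}\Big)\le\frac{f_ga_g}{1-a_g-f_ga_g}\le\frac{f_ga_g}{1-2\theta}.\qquad∎$$

### B.2 Proof of Theorem 5.1

We analyze the allocation $A$ obtained by omitting the test of whether a good fits. The updates do not depend on this test, and if $A$ is feasible then it equals the algorithm's output. Fix an agent $i$, and drop her index from $v,s,\hat s,\bar s$ and $H$.

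**Weights.** For $g\in G_i$, put
$$z_g=\kappa s(g)\le\tfrac1{20},\qquad x_g=z_g+z_g^2,\qquad y_g=e^{\kappa\hat s(g)}-1.$$
Here $\kappa\hat s(g)=z_g+3z_g^2\le1.15z_g$. Since $e^t-1\le t+t^2$ on $[0,1]$, we have $y_g\le z_g+4.33z_g^2\le1.22z_g$. It follows that $x_g,y_g\le1/2$ and
$$e^{z_g}-1\le x_g,\qquad x_g+x_g^2\le\kappa\hat s(g),\qquad y_g+y_g^2\le\kappa\bar s(g).\tag{4}$$
We will also use $\hat s(g)\le\bar s(g)\le1.3\,s(g)\le\theta^2$ and $L=\kappa\theta^2$.

**Grid prefixes.** Let $J=\lceil2n/\theta\rceil\le3n/\theta$. For $0\le j\le J$, let $P_j$ be the shortest prefix with $\bar s(P_j)\ge j\theta$, or $G_i$ if there is none. These *grid prefixes* do not depend on the stamps, and $P_0=\varnothing$.

Let $P$ be the longest grid prefix contained in $H$. If $\bar s(H)<J\theta$, then $P_j\subseteq H\subseteq P_{j+1}$ for $j=\lfloor\bar s(H)/\theta\rfloor$. Writing $P^+=P_{j+1}$, in this case we have
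$$\bar s(H\setminus P)\le\theta,\qquad \bar s(P^+\setminus P)\le2\theta,\qquad P=G_i\ \text{ if } H=G_i.\tag{5}$$

**Step 1: Feasibility.** Apply (1) to the restriction of $x$ to each of $P_1,\dots,P_J$. Except with probability $Je^{-L}$, after every recalibration we have
$$\sum_{g\in P\setminus Y}a_gx_g\le\kappa\hat s(Y\cap P)+L\le\kappa\theta(1-3\theta).\tag{6}$$
Since $a_g\ge\theta/n$, this gives $s(P\setminus Y)\le n$. Also $s(P\cap Y)\le\theta$, so $\bar s(P)\le1.3(n+\theta)<J\theta$. If $\bar s(H)\ge J\theta$, we would have $P=P_J$ and $\bar s(P)\ge J\theta$. Hence $\bar s(H)<J\theta$, and (5) and (6) give
$$\sum_{g\in H\setminus Y}a_gx_g\le\kappa\theta(1-2\theta).\tag{7}$$

Condition on the entire execution up to the start of phase $m$. The goods yet to arrive lie outside $Y$, and their stamps are independent and uniform on $(t_m,1]$. Each arrives in phase $m$ with probability
$$\pi_m=\frac{t_{m-1}-t_m}{1-t_m}.$$
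They go to $i$ in this phase independently, with probabilities $p_{g,m}$. These vanish outside $H$ and satisfy $p_{g,m}\le\pi_ma_g/\theta$, because $a_g=\theta/|W_g|$ whenever $g$ meets the quorum.

Let $\mu_m=\sum_gp_{g,m}(e^{z_g}-1)$, summed over the goods yet to arrive. If $B_m$ is the set that $i$ receives in phase $m$, then $e^{\kappa s(B_m)}$ has conditional expectation at most $e^{\mu_m}$. Therefore
$$\mathbb E\exp\Big(\kappa s(A_i)-\sum_m\mu_m\Big)\le1.$$
By (4) and (7), $\mu_m\le\pi_m\kappa(1-2\theta)$. Moreover, $\sum_m\pi_m\le1/(1-\theta)$. So, except with a further probability $e^{-L}$,
$$s(A_i)\le\frac{1-2\theta}{1-\theta}+\theta^2<1.$$

**The final state.** From now on, $H,P,P^+,W_g,a_g$ and $Y$ have their values after the last update, and $\mathcal F$ is the corresponding $\sigma$-field from Appendix B.1. It determines the wanted sets in every phase. Given $\mathcal F$, the recipient of a good depends only on its own stamp and its own uniform draw. By (I), the recipients are therefore conditionally independent.

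Let $p_g=\Pr[g\in A_i\mid\mathcal F]$. Every $g\in H$ has $a_g=\theta/|W_g|$ and satisfies the following three properties.

- **(a)** $\Pr[g\in A_j\mid\mathcal F]\le p_g$ for every agent $j$. Indeed, $i$ wants $g$ in every phase.
- **(b)** If $g\notin Y$, then $p_g\ge(1-\theta)/|W_g|$. Indeed, by (I), $g$ arrives in phase $1$ with probability at least $1-\theta$.
- **(c)** If $g\in A_C$, then $g\in Y$. This is clear if $\tau_g\le t_n$. Otherwise $g$ arrived in some phase $m$ when $w$ agents wanted it, with $1\le w\le m-1$. Then $\tau_g\le\theta/(m-1)\le\theta/w\le\theta/|W_g|$.

**Step 2: An agent who cuts is nearly full.** We show that
$$H\ne G_i\quad\Longrightarrow\quad\bar s(A_i\cap P)\ge1-12\theta.\tag{8}$$
Suppose $H\ne G_i$. The agent's last cut removed exactly one good of the then-current sample from her prefix, and $Y$ only grows. Hence $\hat s(Y\cap H)\ge\theta(1-5\theta)$.

Except with probability $Je^{-L}$, inequality (2) holds for the restriction of $y$ to each of $P_1,\dots,P_J$. For $P^+\supseteq H$, it gives
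$$\sum_{g\in P^+\setminus Y}a_gy_g\ge(1-2\theta)\big(\kappa\theta(1-5\theta)-L\big)\ge\kappa\theta(1-8\theta).$$
By (4) and (5), the goods of $P^+\setminus P$ contribute at most $2\kappa\theta^2$ to this sum. Property (b) now yields
$$\sum_{g\in P\setminus Y}p_gy_g\ge(1-\theta)\kappa(1-10\theta)\ge\kappa(1-11\theta).$$

Given $\mathcal F$, the product of $1-y_g$ over $g\in(A_i\cap P)\setminus Y$ has expectation at most $\exp(-\sum_{g\in P\setminus Y}p_gy_g)$. Also, $-\ln(1-y_g)\le\kappa\bar s(g)$ by (4). By Markov's inequality, except with probability $e^{-L}$,
$$\kappa\bar s(A_i\cap P)\ge\sum_{g\in P\setminus Y}p_gy_g-L.$$
This proves (8).

**Surplus.** For a grid prefix $P'$, let $\lambda_{P'}$ be the ratio $v/\bar s$ of the highest-ranked good of $G_i\setminus P'$, or $0$ if $P'=G_i$. Let $u_{P'}=v-\lambda_{P'}\bar s$ on $P'$ and $u_{P'}=0$ elsewhere. Then $u_{P'}\ge0$ and
$$v(g)\le\lambda_{P'}\bar s(g)+u_{P'}(g)\quad\text{for }g\in G_i,\text{ with equality on }P'.\tag{9}$$
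Fix a listing of $P'$ in nonincreasing order of $u_{P'}$, and call its initial segments the *segments of $P'$*. None of these objects depends on the stamps.

Let $h=\lceil2L/\theta\rceil$. Steps 3 and 4 show that every recipient $r\ne i$ and every segment $Q$ of $P$ satisfy
$$|A_i\cap Q|\ge(1-2\theta)\big(|A_r\cap Q|-h\big).\tag{10}$$

**Step 3: Comparisons with agents.** Fix $j\ne i$ and condition on $\mathcal F$, which determines $P$. As $Q$ runs through the segments of $P$, the quantity
$$(1+\theta)^{|A_j\cap Q|}(1-\theta)^{|A_i\cap Q|}$$
is a nonnegative supermartingale, by independence and (a). So, except with probability $e^{-L}$, all segments satisfy
$$\frac\theta{1+\theta}|A_j\cap Q|\le\frac\theta{1-\theta}|A_i\cap Q|+L.$$
This implies (10) for $r=j$.

**Step 4: Comparisons with charity.** Let $Q\subseteq G_i$ be any fixed set. We claim that
$$\mathbb E\Big[2^{|Y\cap Q|-|A_i\cap Q|}\,\mathbf 1[Q\subseteq H]\Big]\le\Big(1-\frac1{4n}\Big)^{|Q|}.\tag{11}$$
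When $Q\subseteq H$, the conditional expectation given $\mathcal F$ is at most
$$2^{|Y\cap Q|}\prod_{g\in Q\setminus Y}(1-p_g/2).$$
We compare this product with $\Phi(3\cdot\mathbf 1_Q)$, one factor at a time. For $g\in Q\cap Y$, we have $2\le(1-\frac1{4n})\cdot4$. For $g\in Q\setminus Y$, note that $\frac{1-\theta}2\ge\frac14+\frac{3\theta}{1-\theta}$ because $\theta\le1/16$. Property (b) then gives
$$1-\frac{p_g}2\le1-\frac1{4n}-\frac{3a_g}{1-a_g}\le\Big(1-\frac1{4n}\Big)\Big(1-\frac{3a_g}{1-a_g}\Big).$$
The conditional expectation is thus at most $(1-\frac1{4n})^{|Q|}\,\Phi(3\cdot\mathbf 1_Q)$. This bound also holds when $Q\not\subseteq H$, since $\Phi\ge0$. Now (3) proves (11).

Summed over the nonempty segments of $P_1,\dots,P_J$, the right side of (11) is at most $4nJ$. By Markov's inequality, except with probability $4nJ\,2^{-2L}\le4nJe^{-L}$, every segment $Q$ of $P$ has
$$|Y\cap Q|\le|A_i\cap Q|+2L.$$
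By (c), this implies (10) for $r=C$.

**Step 5: Conclusion.** The failure probabilities for agent $i$ add up to at most
$$\big((4n+2)J+n+1\big)e^{-L}\le\frac{20n^2}\theta\, e^{-L}=\frac\delta n.$$
With probability at least $1-\delta$, then, $A$ is feasible and (5), (8) and (10) hold for every agent. Assume this, and write $\lambda=\lambda_P$ and $u=u_P$.

If $\lambda>0$, then $P\ne G_i$, so $H\ne G_i$ by (5). Whether or not $\lambda>0$, (8) and (9) therefore give
$$v(A_i)\ge\lambda\,\bar s(A_i\cap P)+u(A_i)\ge(1-12\theta)\lambda+u(A_i).\tag{12}$$

Let $S\subseteq A_r$ be feasible for $i$. The case $r=i$ is trivial, so assume $r\ne i$. Let $X_1$ consist of the $\lceil20\kappa\rceil$ goods of $S$ with the largest sizes. If this exhausts $S$, we are done.

Otherwise, let $\sigma$ be the largest size in $S\setminus X_1$. Then $s(S\setminus X_1)\le1-20\kappa\sigma$, and in particular $\kappa\sigma\le1/20$. So every positively valued good of $S\setminus X_1$ lies in $G_i$, and
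$$\bar s(S\setminus X_1)\le(1+6\kappa\sigma)(1-20\kappa\sigma)\le1.$$

By (10) and Lemma 3.2, some $X_2$ with $|X_2|\le h$ satisfies $u(A_i)\ge(1-2\theta)\,u(A_r\setminus X_2)$. Put $X=X_1\cup(X_2\cap S)$, so that $|X|\le k$. By (9) and (12),
$$v(S\setminus X)\le\lambda+\frac{u(A_i)}{1-2\theta}\le\frac{v(A_i)}{1-12\theta}.$$
Since $12\theta\le\varepsilon$, the allocation is $(1-\varepsilon)$-FEF$k$. ∎

### B.3 Proof of Corollary 5.4

Give the revealed goods independent uniform stamps in $[0,\theta]$, and simulate Algorithm 1 on them through its last recalibration. When a revealed good arrives, offer it to the recipient drawn in the simulation. Among goods with the same profile, treat the earliest arrivals as the revealed ones. Handle every other good by the rule of phase $1$. Any good that does not fit goes to charity.

Apart from the test of whether a good fits, phase $1$ depends on neither the stamps nor the order. Without this test, the allocation therefore has the distribution analyzed in Appendix B.2, up to exchanging identical goods. With probability at least $1-\delta$ it is feasible and $(1-\varepsilon)$-FEF$k$, and in that case the test never fails. ∎

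## C Omitted Proofs for Section 6

### C.1 Proof of Theorem 6.1

Fix an agent $i$, and drop her index from $v,s,u$ and $\lambda$. Rescaling her values does not change the execution, so we assume that her small goods have densities in $[1,\gamma]$.

Let $D(x)=v(A_i)-\alpha_0(x+u_x(A_i))$. This function is continuous, nonnegative at $0$ and eventually negative, so the price is well defined. Moreover, $D(x+y)\ge D(x)-\alpha_0y$ for $y\ge0$.

**Feasibility.** Receiving $g$ at price $\lambda$ increases $D(\lambda)$ by
$$(1-\alpha_0)v(g)+\alpha_0\lambda s(g)\ge\lambda s(g).$$
Since $s(g)\le\theta\alpha_0$, the new price is at least
$$\lambda\Big(1+\frac{s(g)}{\alpha_0}\Big)\ge\lambda\exp\Big(\frac{s(g)}{\alpha_0(1+\theta)}\Big).\tag{13}$$
In particular, the price never falls. Once $s(A_i)\ge\alpha_0$, the price is at least $1$, because
$$D(1)=(1-\alpha_0)v(A_i)+\alpha_0s(A_i)-\alpha_0\ge s(A_i)-\alpha_0.$$

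The goods received up to the moment when $s(A_i)$ first reaches $\alpha_0$ have total size at most $\alpha_0(1+\theta)$. The price is below $\gamma$ just before the agent's last good. By (13), the goods in between have total size at most $\alpha_0(1+\theta)\ln\gamma$. The last good adds at most $\theta\alpha_0$. Altogether,
$$s(A_i)\le\alpha_0(1+2\theta)(1+\ln\gamma)=1.$$

**Comparing counts.** Let
$$\Lambda=\{0\}\cup\big\{(1+\theta)^\ell:\ell=0,\dots,\lceil\log_{1+\theta}\gamma\rceil\big\},\qquad L'=\ln\frac{n^3|\Lambda|}{\theta^2\delta},\qquad h'=\lceil2L'/\theta\rceil.$$
For each $x\in\Lambda$, list the goods with $u_x>0$ in nonincreasing order of $u_x$. For an initial segment $Q$ and an agent $j\ne i$, let
$$Z=(1+\theta-\theta^2)^{|A_j\cap Q|}\,(1-\theta)^{|A_i\cap Q|}\,\mathbf 1[i\text{ requests every good of }Q].$$

Write $Z$ as a product over $Q$ in arrival order. The factor of a good is $0$ if $i$ does not request it. If she is one of $w$ requesters, its conditional mean is at most
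$$1+\frac{\theta-\theta^2}w-\frac\theta w\le1-\frac{\theta^2}n.$$
Thus $\mathbb EZ\le(1-\theta^2/n)^{|Q|}$. Summed over all $i,j,x$ and nonempty $Q$, these expectations total at most $n^3|\Lambda|/\theta^2$. With probability at least $1-\delta$, every $Z$ is therefore at most $e^{L'}$.

Assume this event. We have $\ln(1+\theta-\theta^2)\ge\theta(1-2\theta)$ and $-\ln(1-\theta)\le\theta/(1-\theta)$. Hence every segment $Q$ whose goods were all requested by $i$ satisfies
$$|A_i\cap Q|\ge(1-3\theta)\big(|A_r\cap Q|-h'\big)\tag{14}$$
for every agent $r\ne i$. It also satisfies (14) for $r=C$, because requested goods never go to charity.

**Fairness.** Let $\lambda$ be the final price. If $\lambda<1$, take $x=0$. Otherwise, take the least $x\in\Lambda$ with $x\ge\min\{\lambda,\gamma\}$. In both cases, every good with $u_x>0$ has density above $\lambda$, so $i$ requested it.

In the first case, $x+u_x(A_i)=v(A_i)$. In the second, $x\le(1+\theta)\lambda$ and $u_x\le u_\lambda$. By the definition of the price, both cases give
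$$x+u_x(A_i)\le(1+\theta)\,v(A_i)/\alpha_0.$$

Let $S\subseteq A_r$ be feasible for $i$, with $r\neq i$. Remove its goods of size greater than $\theta\alpha_0$, of which there are at most $1/(\theta\alpha_0)$. Also remove the at most $h'$ goods supplied by (14) and Lemma 3.2 for the function $u_x$. The remaining set $S'$ satisfies
$$v(S')\le x+u_x(S')\le\frac{x+u_x(A_i)}{1-3\theta}\le\frac{1+\theta}{\alpha_0(1-3\theta)}\,v(A_i).$$
Finally,
$$\frac{\alpha_0(1-3\theta)}{1+\theta}\ge\frac{1-6\theta}{1+\ln\gamma}\ge\frac{1-\varepsilon}{1+\ln\gamma},$$
and the number of removed goods is at most $1/(\theta\alpha_0)+h'=O\big(\varepsilon^{-1}\log\frac{n\gamma}{\varepsilon\delta}\big)$. ∎
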